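# A direct Cauchy proof of strong convergence for a regularization method in Hilbert spaces endowed with graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Khuangsatung, Singta and Kangtunyakarn proved that a Halpern-type method converges strongly to a common solution of a *G*-variational inequality and finitely many fixed-point problems. In their setting the graph is symmetric and transitive, the operator is *G*-inverse strongly monotone and has a zero, and the common fixed points of the *G*-nonexpansive mappings form a dominating clique. A common solution is assumed to exist, and the anchor weights satisfy Wittmann's conditions. We give a short, self-contained proof of their theorem and discard several of its other hypotheses. The main step compares the iterates with one of their own subsequences. A single inequality then shows that they form a Cauchy sequence and also identifies the limit. Weak convergence, demiclosedness, Banach limits and implicit approximating curves are not used. Wittmann's theorem, which is a special case, is proved along the way.

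**Mathematics Subject Classification:** Primary 47H09; 47J25; secondary 47H10; 47J20

**Keywords:** Halpern iteration; Wittmann's theorem; *G*-variational inequality problem; *G*-nonexpansive mapping; Asymptotic radius

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We write $F(T)$ for the fixed-point set of $T:C\to C$, and we call $T$ *nonexpansive* if it is $1$-Lipschitz.

The iteration
$$x_{n+1}=\beta_nu+(1-\beta_n)Tx_n,\qquad n\ge0, \tag{1}$$
with anchor $u\in C$, goes back to Halpern [1] in 1967. In 1992, Wittmann [2] showed, for $x_0=u$, that it converges strongly to the fixed point nearest to $u$. He assumed that $T$ is nonexpansive, that $F(T)\neq\emptyset$, and that $\{\beta_n\}\subseteq[0,1]$ satisfies
$$\beta_n\to0,\qquad \sum_n\beta_n=\infty,\qquad \sum_n|\beta_{n+1}-\beta_n|<\infty. \tag{2}$$

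In 2008, Jachymski [3] considered contractive conditions that are imposed only along the edges of a graph. Let $G$ be a directed graph with vertex set $V(G)=C$ and edge set $E(G)\subseteq C\times C$. A mapping $T:C\to C$ is *$G$-nonexpansive* if
$$(x,y)\in E(G)\ \Longrightarrow\ (Tx,Ty)\in E(G)\ \text{ and }\ \|Tx-Ty\|\le\|x-y\|.$$
Tiammee *et al.* [4] studied (1) for one such mapping. Kangtunyakarn [5] treated a finite family by combining its members into a *G*-*S*-mapping (Definition 2.3).

In 2020, Kangtunyakarn [6] introduced the *$G$-variational inequality* for $A:C\to H$. Its solution set is
$$G\text{-}VI(C,A)=\{x\in C:\ \langle Ax,y-x\rangle\ge0\text{ whenever }(x,y)\in E(G)\}.$$
For $\alpha>0$, the operator $A$ is *$G$-$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on every edge $(x,y)$.

In 2024, Khuangsatung, Singta and Kangtunyakarn [7, Theorem 3.1] proved strong convergence of the method
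$$x_{n+1}=P_C(I-\lambda A)\bigl(\beta_nu+(1-\beta_n)Sx_n\bigr),\qquad n\ge0, \tag{3}$$
where $S$ is a *G*-*S*-mapping. Their hypotheses are recalled in Theorem 3.1 and Remark 1. Their proof tracks edges by induction, shows that a succession of residuals vanish, and then uses weak compactness, demiclosedness and Opial's condition.

As we shall see, those hypotheses force $G$ to be complete, and a change of variable turns (3) into (1). Conversely, their theorem contains Wittmann's, so quoting the latter would leave the main difficulty untouched. The proofs of strong convergence of (1) known to us follow three routes.

The first is Wittmann's own, which is also the textbook route [8, Theorem 30.1] and was recently formalized in [9]. One proves that $F(T)$ is closed and convex and sets $p=P_{F(T)}u$. One then obtains $\limsup_n\langle u-p,x_n-p\rangle\le0$ from weak compactness, the demiclosedness principle and the variational characterization of $p$.

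The second route compares $x_n$ with the curve $z_t=tu+(1-t)Tz_t$. Shioji and Takahashi [10] do this with Banach limits, and Xu [11] without them; see also [12, 13]. The curve must first be constructed and shown to converge [1, 14].

The third route, due to Kohlenbach [15] and developed by Ferreira, Leuştean and Pinto [16], removes weak compactness from the first. It uses a quantitative, approximate form of the projection argument and yields the Cauchy property with a rate of metastability.

Each route builds a comparison object separately from the iteration. In this paper we show that none is needed: a subsequence of the iterates along which the distance to $u$ tends to its lower limit can serve in place of the unknown limit. We have not found this argument in the literature. Our contributions are as follows.

- We prove the whole of [7, Theorem 3.1] under fewer hypotheses. Beyond inner-product algebra, we use only the completeness of $H$ and the nonexpansiveness of the projection $P_C$ in (3).
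- After the usual asymptotic regularity estimate, the machinery of the three routes is replaced by one inequality, (8) below. Applied to a subsequence, it gives convergence. Applied to a constant sequence, it identifies the limit.

The other ingredients are known, and Remark 2 gives their sources. Section 2 contains the definitions and one scalar lemma, Sect. 3 the proof, and Sect. 4 two examples.

## 2 Preliminaries

We use two standard facts.

- The projection $P_C:H\to C$ is nonexpansive.
- For $x,y,z\in H$ and $t\in[0,1]$, expanding the inner products gives
$$\|tx+(1-t)y-z\|^2=t\|x-z\|^2+(1-t)\|y-z\|^2-t(1-t)\|x-y\|^2. \tag{4}$$

The next lemma is a form of a familiar one (see [11]). We include its proof.

**Lemma 2.1** *Let $s_n,e_n\ge0$ and $t_n\in[0,1]$, with $\sum t_n=\infty$ and $\sum e_n<\infty$. Let $\{b_n\}$ be a bounded real sequence. If*
$$s_{n+1}\le(1-t_n)s_n+t_nb_n+e_n\qquad(n\ge1),$$
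*then $\limsup_n s_n\le\limsup_n b_n$.*

*Proof* Fix $c>\limsup_n b_n$ and put $\sigma_n=\max\{s_n-c,0\}$. For large $m$ and all $n\ge m$ we have $\sigma_{n+1}\le(1-t_n)\sigma_n+e_n$. Hence
$$\sigma_{n+1}\le\sigma_m\exp\Bigl(-\sum_{j=m}^nt_j\Bigr)+\sum_{j\ge m}e_j .$$
Letting $n\to\infty$ and then $m\to\infty$ gives $\sigma_n\to0$, so $\limsup_n s_n\le c$. ∎

**Definition 2.2** The graph $G$ is *symmetric* or *transitive* if the relation $E(G)$ is so. A set $X\subseteq C$ is *dominating* if for each $z\in C\setminus X$ there is $x\in X$ with $(x,z)\in E(G)$.

The definition of domination in [7] can also be read as requiring one $x$ that works for all $z$. That reading implies ours, so both are covered.

**Definition 2.3** ([5]) Let $T_1,\dots,T_N:C\to C$. For $1\le k\le N$, let $\alpha_k=(\alpha_1^k,\alpha_2^k,\alpha_3^k)$ be a triple of nonnegative numbers with sum $1$. Put
$$L_0=I,\qquad L_k=\alpha_1^kT_kL_{k-1}+\alpha_2^kL_{k-1}+\alpha_3^kI\quad(1\le k\le N).$$
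The *$G$-$S$-mapping* generated by these data is $S=L_N$.

## 3 Main results

**Theorem 3.1** *Let $G$ be a symmetric and transitive graph with $V(G)=C$. Assume the following.*

(a) *The mappings $T_1,\dots,T_N:C\to C$ are $G$-nonexpansive, and $F=\bigcap_{i=1}^NF(T_i)$ is a dominating set with $F\times F\subseteq E(G)$.*

(b) *$S$ is the $G$-$S$-mapping generated by them, with $\alpha_1^k\in(0,1)$ for $k<N$ and $\alpha_1^N\in(0,1]$.*

(c) *$A:C\to H$ is $G$-$\alpha$-inverse strongly monotone, $A^{-1}(0)\ne\emptyset$, and $\lambda\in(0,2\alpha)$.*

(d) *$\Omega=F\cap G\text{-}VI(C,A)$ is nonempty.*

*Let $u,x_0\in C$, and let $\{\beta_n\}\subseteq[0,1]$ satisfy (2). Then the sequence (3) converges strongly to $P_\Omega u$, the unique point of $\Omega$ nearest to $u$. Moreover, $E(G)=C\times C$. In particular, $(x_n,P_\Omega u)$ and $(x_n,x_0)$ are edges for every $n\ge0$.*

*Proof* Put $Q=P_C(I-\lambda A)$ and $R=SQ$, and fix $w\in\Omega$.

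**Step 1. The graph is complete and $R$ is nonexpansive.** Let $x,y\in C$. By (a) there are $f,g\in F$ such that $(f,x)$, $(f,g)$ and $(g,y)$ are edges. Symmetry and transitivity give $(x,y)\in E(G)$.

Thus every $T_k$ is nonexpansive, and by induction so is every $L_k$. Also, for all $x,y\in C$,
$$\|Qx-Qy\|^2\le\|x-y-\lambda(Ax-Ay)\|^2\le\|x-y\|^2-\lambda(2\alpha-\lambda)\|Ax-Ay\|^2. \tag{5}$$
So $S$, $Q$ and $R$ are nonexpansive.

**Step 2. $F(R)=\Omega$.** Every zero of $A$ belongs to $G\text{-}VI(C,A)$. Conversely, choose $a\in A^{-1}(0)$. Each $v\in G\text{-}VI(C,A)$ satisfies $\alpha\|Av\|^2\le\langle Av,v-a\rangle\le0$. Hence $\Omega=F\cap A^{-1}(0)$, and each point of $\Omega$ is fixed by $Q$, by every $L_k$, and by $R$.

Now let $Rz=z$. By (5),
$$\|z-w\|^2\le\|Qz-Qw\|^2\le\|z-w\|^2-\lambda(2\alpha-\lambda)\|Az\|^2 .$$
So $Az=0$, and therefore $Qz=z$ and $Sz=z$.

Suppose that $z\notin F$, and let $k$ be the least index with $T_kz\ne z$. Then $L_{k-1}z=z$ and $L_kz=\alpha_1^kT_kz+(1-\alpha_1^k)z\neq z$. Since $L_Nz=z$, we have $k<N$. Thus $0<\alpha_1^k<1$, and (4) gives $\|L_kz-w\|<\|z-w\|$. This strict inequality passes to each later index $j$, because $\alpha_3^j<1$ and
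$$\|L_jz-w\|\le(1-\alpha_3^j)\|L_{j-1}z-w\|+\alpha_3^j\|z-w\|.$$
At $j=N$ it contradicts $Sz=z$. Hence $z\in\Omega$.

**Step 3. Asymptotic regularity.** Put $y_n=\beta_nu+(1-\beta_n)Sx_n$ and $t_n=\beta_{n+1}$. Then
$$x_{n+1}=Qy_n,\qquad y_{n+1}=t_nu+(1-t_n)Ry_n. \tag{6}$$
Let $r=\max\{\|u-w\|,\|x_0-w\|\}$. The convex set $\{z\in C:\|z-w\|\le r\}$ contains $u$ and $x_0$ and is invariant under $S$ and $Q$. It therefore contains all $y_n$ and $Ry_n$, and $\|u-Ry_n\|\le2r$. For $n\ge1$,
$$y_{n+1}-y_n=(1-t_n)(Ry_n-Ry_{n-1})+(t_n-t_{n-1})(u-Ry_{n-1}),$$
so
$$\|y_{n+1}-y_n\|\le(1-t_n)\|y_n-y_{n-1}\|+2r|t_n-t_{n-1}|.$$
Lemma 2.1 with $b_n=0$ gives $\|y_{n+1}-y_n\|\to0$. Since $\|y_{n+1}-Ry_n\|\le2rt_n\to0$, we obtain
$$\|y_n-Ry_n\|\to0. \tag{7}$$

**Step 4. Convergence.** Put $d=\liminf_n\|u-y_n\|$. Let $\{q_k\}$ be any bounded sequence in $C$ with $\|q_k-Rq_k\|\to0$, and define
$$\rho(z)=\limsup_{k\to\infty}\|z-q_k\|,\qquad z\in C.$$
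From $\|Rz-q_k\|\le\|z-q_k\|+\|Rq_k-q_k\|$ we get $\rho(Rz)\le\rho(z)$. Expand $\|y_{n+1}-q_k\|^2$ by (6) and (4), and take the upper limit in $k$ with $n$ fixed. This gives
$$\rho(y_{n+1})^2\le(1-t_n)\rho(y_n)^2+t_n\bigl[\rho(u)^2-(1-t_n)\|u-Ry_n\|^2\bigr].$$
The bracket is bounded. By (7) and $t_n\to0$, its upper limit is $\rho(u)^2-d^2$. Lemma 2.1 with $e_n=0$ now yields
$$\boxed{\ \limsup_{n\to\infty}\rho(y_n)^2\le\rho(u)^2-d^2.\ } \tag{8}$$

First take $q_k=y_{n_k}$, a subsequence with $\|u-y_{n_k}\|\to d$. This choice is allowed by (7). Then $\rho(u)=d$, so (8) gives $\rho(y_n)\to0$. By the triangle inequality,
$$\|y_n-y_m\|\le\rho(y_n)+\rho(y_m),$$
so $\{y_n\}$ is a Cauchy sequence. Its limit $p\in C$ satisfies $\|u-p\|=d$, and $p\in F(R)=\Omega$ by (7).

Next take the constant sequence $q_k=q$, for any $q\in\Omega$. Now (8) reads
$$\|p-q\|^2\le\|u-q\|^2-\|u-p\|^2 .$$
Hence $p$ is the unique point of $\Omega$ nearest to $u$. Finally, $x_{n+1}=Qy_n\to Qp=p$. ∎

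Choosing the complete graph, $A=0$, $N=1$ and $\alpha_1=(1,0,0)$ gives Wittmann's theorem.

**Corollary 3.2** *Let $T:C\to C$ be nonexpansive with $F(T)\ne\emptyset$, let $u,x_0\in C$, and let $\{\beta_n\}\subseteq[0,1]$ satisfy (2). Then the sequence (1) converges strongly to $P_{F(T)}u$.*

Corollaries 3.2 and 3.4 of [7] do not assume that the fixed-point set is dominating. They do assume *Property G* [4]: each sequence in $C$ converging weakly to a point $z\in C$ has a subsequence $\{z_k\}$ with $(z_k,z)\in E(G)$ for all $k$. This case is covered as well.

**Corollary 3.3** *Theorem 3.1 remains true if the two conditions on $F$ in (a) are replaced by Property G.*

*Proof* Those conditions were used only to show that $G$ is complete. Property G, applied to constant sequences, gives all loops, so $E(G)$ is an equivalence relation. It also prevents a sequence outside a class from converging in norm to a point of that class. Thus every class is relatively open in $C$. Since $C$ is connected, there is only one class. ∎

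*Remark* 1 Theorem 3.1 of [7] is the case $x_0=u$ of Theorem 3.1, with the following additional assumptions:

1. Property G holds, and $E(G)$ is convex and contains all loops.
2. $G\text{-}VI(C,A)\times G\text{-}VI(C,A)\subseteq E(G)$.
3. $(x_0,T_1x_0)\in E(G)$, and $(T_ix,T_{i+1}x)\in E(G)$ for all $x\in C$ and $i<N$.

The statement in [7] ends with domination relations among $x_n$, $x_0$ and $P_\Omega x_0$, which the proof there uses as hypotheses. Here they are conclusions.

*Remark* 2 The proof draws on the following earlier ideas.

1. Step 2 is a short version of standard arguments about fixed points of compositions [17] and of $S$-mappings [5, 18].
2. The substitution (6) is, for $S=I$, an observation of Leuştean and Nicolae [19]. The rest of Step 3 is the usual asymptotic regularity argument [2, 11].
3. The function $\rho$ and the inequality $\rho(Rz)\le\rho(z)$ belong to the asymptotic center method, which originates with Edelstein [20]. We do not need to minimize $\rho$.
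4. The negative term of (4) is also retained in Saejung's proof for CAT(0) spaces [21], which uses Banach limits and the limit of the curve $z_t$. A Pythagorean inequality similar to (8) underlies Halpern's elementary proof [1] that this curve converges.

What we add in Step 4 is to state (8) for approximate fixed-point sequences and to apply it to a subsequence of $\{y_n\}$ for which the right-hand side is zero. Unlike [12, 13, 15, 16], we do not derive quantitative bounds.

## 4 Examples

The first example shows that the term $d^2$ in (8) cannot be improved.

*Example* 4.1 In Corollary 3.2, take $C=H=\mathbb R^2$, $T(\xi,\eta)=(\xi,-\eta)$, $\beta_n=1/(n+2)$ and $x_0=u=(0,1)$. By induction, $x_n=(0,1/(n+1))$ for even $n$ and $x_n=(0,0)$ for odd $n$. Here $y_n=x_{n+1}$ and $d=1$. For the constant sequence $q_k=(c,0)$, both sides of (8) equal $c^2$.

By Step 1, a graph that is not complete cannot satisfy the hypotheses of [7, Theorem 3.1]. The theorem may still apply on a smaller domain, as the next example shows.

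*Example* 4.2 Example 4.4 of [7] has $C=[-2,2]^2$ and $E(G)=D\times D$, where $D=[-1,1]^2$. This graph is not complete. The mappings there are
$$T_i(\xi,\eta)=\Bigl(\tfrac12+3^{-i}\bigl(\xi-\tfrac12\bigr),\ \tfrac14+2^{-i-1}\bigl(\eta-\tfrac14\bigr)\Bigr)$$
and $A=I-U$, where
$$U(\xi,\eta)=\Bigl(\tfrac{\xi^3}{4}+\tfrac{15}{32},\ \tfrac{4\eta}{5}+\tfrac1{20}\Bigr).$$
The parameters are $\alpha_1^i=5^{-i}$, $\lambda=\frac12$, $\beta_n=1/(2n+4)$ and $x_0=u=(1,0)$.

Each $T_i$ and $U$ maps $D$ nonexpansively into itself, and their only common fixed point is $(\frac12,\frac14)$. Expanding $\|Ux-Uy\|^2\le\|x-y\|^2$ shows that $A$ is $\frac12$-inverse strongly monotone on $D$. Since $I-\lambda A=(I+U)/2$ preserves $D$, the iterates stay in $D$ and are unchanged if $P_C$ is replaced by $P_D$. Theorem 3.1, applied to the complete graph on $D$, gives $x_n\to(\frac12,\frac14)$. This confirms the limit reported in [7].
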